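\documentclass[11pt,a4paper,openany]{report}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathcal{F}}
\newcommand{\taufb}{\hat\tau_{fb}}

\title{Randomized Controlled Trials Under Unknown Linear Feedback:\\ Recovering the Base Effect in Few Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the participants of a trial react to each other's outcomes, a treatment comes back to its recipient as an echo. The usual estimators then no longer measure the effect that the treatment has without peer influence. We ask how many rounds of treatment on the same $n$ participants are needed to remove this echo when the network is entirely unknown.

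Our model is linear and has no carryover between rounds. The network stays fixed, and the absolute weights into each participant sum to at most a known $\rho<1$. Individual effects may differ but lie in a known interval of positive numbers.

First, for exactly measured outcomes, we prove that $\Theta(\log(1/\epsilon))$ adaptive rounds are necessary and sufficient for root mean squared error $\epsilon$, for every small $\epsilon$ down to order $n^{-1/2}$. Our design uses binary treatments, never estimates the network, and allows dense graphs and hubs. The lower bound uses weights of both signs. For non-negative weights we prove it up to a factor $\log\log(1/\epsilon)$.

Second, we show that adaptivity is essential. A design fixed in advance needs $\Omega(\log n)$ rounds even for small constant error. With Gaussian measurement noise it needs $n^{1/2-o(1)}$ rounds for error $O(n^{-1/2})$, which our design reaches in $O(\log^2 n)$ rounds.
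\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{0.4em}
\tableofcontents

\chapter{Introduction}

\section*{Origin and Relevance}
In many field studies, peer influence is a nuisance: the experimenter wants to know what the treatment does to a person before the network amplifies or dampens it. Schwarz \cite{Sch21} formalized this with \emph{base outcomes} $\vec y$ that are mixed by an unobserved weighted network $\mat C$. For one step of influence, $\vec y'=(\mat I+\mat C)\vec y$, and a known expected network, he gave an unbiased estimator of the average effect on the base outcomes. His outlook asks about influence that keeps propagating,
\[
\vec y'=\vec y+\mat C\vec y' .
\]
This is the standard linear model of peer effects \cite{Man93,BCZ06}. We study it without any knowledge of the edges, their weights or their distribution.

\section*{Challenge}
Feedback creates a bias that ordinary randomization does not remove. Suppose the units form pairs who influence each other with weight $\rho$. Under the i.i.d.\ design, the Horvitz--Thompson estimator overstates the base effect by the factor $1/(1-\rho^2)$, however large the trial is. In general every cycle of the network contributes such an echo.

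We will see that no single-round trial can remove the echo. With $n+1$ rounds and exact measurements, on the other hand, one can switch the units one at a time and solve for the whole network. The question is where between these extremes the base effect becomes accessible.

\section*{Key idea}
If the \emph{outcomes} of different units could be randomized independently, the influence that a unit receives would be uncorrelated with its own outcome, and the echo would vanish. We cannot set outcomes, but we can steer them. Each unit follows a private random target, and its next treatments are chosen from its own past outcomes so as to track that target. The amount of treatment this takes reveals the unit's base effect.

\section*{Results}
The table gives the worst-case number of rounds needed for root mean squared error $\epsilon$. It assumes a fixed network with absolute row sums at most $\rho<1$, no carryover, and unit effects in a known positive interval. In the first line, $\epsilon$ ranges from a constant multiple of $n^{-1/2}$ up to a small constant.

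\begin{center}
\begin{tabular}{l|c|c}
 & adaptive design & design fixed in advance\\ \hline
exact outcomes, error $\epsilon$ & $\Theta(\log(1/\epsilon))$ & $\Omega(\log n)$\\
Gaussian noise, error $O(n^{-1/2})$ & $O(\log^2 n)$ & at least $n^{1/2-o(1)}$
\end{tabular}
\end{center}

The lower bounds in the first line use weights of both signs. For non-negative networks we prove that $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ adaptive rounds are needed. The lower bound in the second line holds for non-negative networks.

\section*{Overview}
Chapter~\ref{ch:def} defines the model and reviews the literature. Chapter~\ref{ch:design} presents the design and its estimator and analyzes the error. Chapter~\ref{ch:lower} proves the lower bounds. Two calculations are deferred to the appendix.

\chapter{Trials in Several Rounds: Definition and Review}\label{ch:def}

\section{Formal Definition}
We follow the notation of \cite{Sch21}, except that transposes are written $\top$. Unit $i\in[n]$ has base potential outcomes $a_i$ and $b_i$. Put $\vec\mu=(\vec a+\vec b)/2$, $\vec\delta=(\vec a-\vec b)/2$ and $\mat D=\operatorname{diag}(\vec\delta)$. An assignment $\vec z\in\{\pm1\}^n$ gives the base outcomes $\vec y=\vec\mu+\mat D\vec z$. The goal is the average treatment effect
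\[
\tau=\frac1n\sum_{i}(a_i-b_i)=\frac2n\langle\vec1,\vec\delta\rangle .
\]
An unmarked norm $\norm{\cdot}$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. The entrywise product is $\odot$.

\begin{definition}[Feedback model]
The outcomes under interference solve $\vec y'=\vec y+\mat C\vec y'$. That is,
\[
\vec y'(\vec z)=\mat G\vec\mu+\mat B\vec z,\qquad \mat G:=(\mat I-\mat C)^{-1},\qquad \mat B:=\mat G\mat D .
\]
We call $\mat B$ the \emph{response matrix}.
\end{definition}

\begin{assumption}[Admissible instances]\label{ass}
For known constants $\rho\in(0,1)$ and $\delta_0\in(0,\frac12]$,
\[
\operatorname{diag}(\mat C)=\vec0,\qquad \norm{\mat C}\le\rho,\qquad \delta_0\le\delta_i\le1\quad\text{for all }i .
\]
Otherwise $\mat C$, $\vec\delta$ and $\vec\mu$ are arbitrary and unknown.
\end{assumption}

A \emph{$k$-round procedure} chooses assignments $\vec z^1,\dots,\vec z^k$, observes $\vec y'(\vec z^t)$ after round $t$, and returns an estimate $\hat\tau$. It may use randomness, and $\vec z^t$ may depend on earlier observations. Its design is \emph{fixed in advance} if the assignments, though possibly random, do not depend on the observations. Its \emph{risk} is the supremum of $(\E(\hat\tau-\tau)^2)^{1/2}$ over all admissible instances.

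Outcomes are exact unless we say otherwise. With \emph{noise of level $\sigma$}, round $t$ shows $\vec y'(\vec z^t)+\vec\varepsilon^t$. The vectors $\vec\varepsilon^t$ are i.i.d., independent of the procedure's randomness, and satisfy $\E\exp(u\varepsilon^t_i)\le\exp(u^2\sigma^2/2)$ for all $u\in\R$. The coordinates of one noise vector may be arbitrarily dependent. This includes common shocks and shocks that spread through the network.

The letters $c$ and $K$ denote positive constants that depend only on $\rho$ and $\delta_0$ and may change from line to line.

\section{Remarks on the Model}
A random network that is drawn once is covered by conditioning, provided every realization is admissible. An example is the Bernoulli model of \cite{Sch21} with $\alpha\,d_{\max}\le\rho$. We do not restrict degrees or column sums, so one unit may influence everybody.

The lower bound on the effects cannot simply be dropped. Take two units with $\vec\mu=\vec0$, $\delta_2=0$ and $C_{21}=\rho$. The choices $(C_{12},\delta_1)=(0,1)$ and $(C_{12},\delta_1)=(\rho,1-\rho^2)$ both give $\vec y'=(z_1,\rho z_1)$, so no number of rounds distinguishes them. Effects of unknown sign that stay away from zero are covered by Theorem~\ref{thm:noise}.

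\section{Literature}
\paragraph{Peer effects.} The difficulty of separating feedback from individual effects goes back to Manski \cite{Man93}. Bramoull\'e et al.\ \cite{BDF09} resolve it with a known network. For unknown networks, Lewbel et al.\ \cite{LQT23} use many independent groups with common coefficients. De Paula et al.\ \cite{PRS25} identify the network from the full response matrix and estimate it from panel data using sparsity. Masten \cite{Mas18} studies identification and its failure when the feedback coefficients are heterogeneous. Hyttinen et al.\ \cite{HEH13} identify linear cyclic models from logarithmically many experiments. Their experiments set variables directly, and each reveals a whole distribution. One of our rounds reveals a single vector.

\paragraph{Design-based inference.} Under unknown interference, standard estimators target a direct effect that includes the echo \cite{SAH21}. The total effect can be estimated without the network from baseline data or a staggered rollout \cite{YABC22,CEY22}. Both estimands are linear in $\mat B$, whereas ours is not:
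\begin{equation}\label{eq:delta}
\delta_i=1/(\mat B^{-1})_{ii}.
\end{equation}
Recent minimax theories treat one round with a known network or exposure mapping \cite{KHS26,KA26}. Recent adaptive designs for unknown networks aim at good treatment policies \cite{GLV26,WBBR26}. To our knowledge, the number of rounds needed for the base effect has not been determined before.

\paragraph{Matrix-vector queries.} If all units had the same effect, \eqref{eq:delta} would reduce our task to estimating the trace of $\mat B^{-1}$. Random probes and an iterative solver are the classical tools for this \cite{Hut89,BKS07}, and Chewi et al.\ \cite{CDLLN23} prove query lower bounds under spectral assumptions. Our design builds on these tools. It must in addition average $n$ different reciprocals, with binary inputs and without spending more rounds. Our lower bounds must respect the row-sum condition, which the dense rotation-invariant instances of that literature do not.

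\chapter{The Feedback Design}\label{ch:design}

\section{Intuition}
Suppose we found a dose vector $\vec q$ with $\mat B\vec q=\vec\xi$, where $\vec\xi$ is uniform on $\{\pm1\}^n$. Then $\mat D\vec q=(\mat I-\mat C)\vec\xi$. As $\mat C$ has zero diagonal, $\E[\xi_iq_i]=1/\delta_i$, and the network has disappeared.

Richardson iteration finds $\vec q$ up to error $\epsilon$ in $O(\log(1/\epsilon))$ steps. Passing from $1/\delta_i$ to $\delta_i$ with small bias calls for many independent targets, and solving for them one after another would multiply the cost. We therefore run everything in one loop, with three numbers per unit.
\begin{itemize}
\item The \emph{state} $s_i$ is the part of the targets that has not yet been reached. It receives a new target in every step. It is also magnified in every step, so that a fixed dose resolution suffices, as in quantized control \cite{BL00}.
\item The \emph{trace} $e_i$ remembers the unit's past targets, like an eligibility trace \cite{Sut88}.
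\item The \emph{gain} $g_i$ decays at a rate roughly proportional to $1/\delta_i$. Its sum over time is therefore proportional to $\delta_i$.
\end{itemize}

\section{The Algorithm}
We use the parameters
\begin{gather*}
\eta=1-\rho^2,\qquad r=\sqrt{1-\eta\delta_0/2},\qquad \lambda=\frac{1+r}2,\qquad K_0=\frac{20}{(\eta\delta_0)^2},\\
\gamma=\frac{1-r/\lambda}{5K_0},\qquad \kappa=\Bigl(\frac{\gamma(1-\lambda)\delta_0^2}{800}\Bigr)^2,
\end{gather*}
and an integer $R\ge R_0:=\lceil 1/(\gamma(1-\rho))\rceil$. Note that $\gamma\le1/100$.

\paragraph{Probes.} Let $\vec q\in[-1,1]^n$ have entries that are multiples of $1/R$. For $j\in[R]$, choose two assignments with $(z^j_i-\tilde z^j_i)/2=\operatorname{sign}(q_i)$ if $j\le R|q_i|$, and $z^j_i=\tilde z^j_i$ otherwise. To \emph{probe} $\vec q$ means to run these $2R$ rounds and to compute
\[
\vec v=\frac1{2R}\sum_{j=1}^R\bigl(\vec y'(\vec z^j)-\vec y'(\tilde{\vec z}^j)\bigr)=\mat B\vec q .
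\]

\begin{definition}[Feedback design and estimator]\label{def:alg}
Start with $\vec s_0=\vec e_0=\vec0$ and $\vec g_0=\vec1$. For $t=0,\dots,N-1$:
\begin{enumerate}
\item Clip $\vec s_t$ to $[-1,1]^n$ and round it towards zero to multiples of $1/R$. Call the result $\vec q_t$.
\item Probe $\vec q_t$ to obtain $\vec v_t$, and draw a fresh uniform $\vec\xi_t\in\{\pm1\}^n$.
\item Update
\begin{align*}
\vec s_{t+1}&=\lambda^{-1}(\vec s_t-\eta\vec v_t)+\gamma\vec\xi_t,\\
\vec e_{t+1}&=\lambda\vec e_t+\vec g_t\odot\vec\xi_t,\\
\vec g_{t+1}&=\vec g_t-\kappa\eta\,\vec e_t\odot\vec q_t .
\end{align*}
\end{enumerate}
Return $\hat{\vec\delta}=\kappa\gamma\sum_{t<N}\vec g_t$ and $\taufb=\frac2n\langle\vec1,\hat{\vec\delta}\rangle$.
\end{definition}

The design takes $2RN$ rounds and $O(n)$ arithmetic operations per round. A unit's treatments depend only on its own outcomes and its own coin flips.

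\section{Error Analysis}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let outcomes be exact. With $R=R_0$ and $N=\lfloor k/(2R_0)\rfloor$, the feedback design uses at most $k$ rounds, and for every $\vec x\in\R^n$,
\begin{equation}\label{eq:main}
\bigl(\E\langle\vec x,\hat{\vec\delta}-\vec\delta\rangle^2\bigr)^{1/2}\le K\bigl(\norm{\vec x}_2+e^{-cN}\norm{\vec x}_1\bigr).
\end{equation}
In particular, $\taufb$ has risk at most $K(n^{-1/2}+e^{-ck})$.
\end{theorem}

Taking $\vec x$ to be an indicator vector, the same trial estimates the effect in any fixed subgroup of size $m$ with error $K(m^{-1/2}+e^{-ck})$.

For later use, we prove \eqref{eq:main} for every $R\ge R_0$ and for slightly perturbed probes:
\begin{equation}\label{eq:pert}
\vec v_t=\mat B\vec q_t+\vec\zeta_t,\qquad \E\vec\zeta_t=\vec0,\qquad\norm{\vec\zeta_t}\le\gamma,
\end{equation}
where all vectors $\vec\zeta_t$ and $\vec\xi_t$ are independent. Let $\F_t$ be generated by those with index below $t$. The proof has three steps: the state stays bounded, the error is a martingale plus a remainder, and both are small.

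\subsection*{Stability}
\begin{lemma}\label{lem:power}
The matrix $\mat T=\mat I-\eta\mat B$ satisfies $\norm{\mat T^t}\le K_0r^t$ for all $t\ge0$.
\end{lemma}
We prove this in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:stable}
For every $t$ and every realization, $\norm{\vec s_t}\le1$.
\end{lemma}
\begin{proof}
We have $\vec s_{j+1}=\lambda^{-1}\mat T\vec s_j+\vec f_j$ with
\[
\vec f_j=\frac\eta\lambda\bigl(\mat B(\vec s_j-\vec q_j)-\vec\zeta_j\bigr)+\gamma\vec\xi_j .
\]
Suppose $\norm{\vec s_j}\le1$ for all $j\le t$. Then $\norm{\vec s_j-\vec q_j}\le1/R$. Since $\norm{\mat B}\le1/(1-\rho)$ and $\eta/\lambda\le2$, we get $\norm{\vec f_j}\le5\gamma$. Lemma~\ref{lem:power} gives $\norm{\vec s_{t+1}}\le5\gamma K_0/(1-r/\lambda)=1$.
\end{proof}

\subsection*{An exact expression for the error}
Define the unobservable vectors
\[
\vec w_t=(\mat I-\mat C)\vec s_t,\qquad \vec d_t=\vec\delta\odot\vec g_t-\kappa\,\vec e_t\odot\vec w_t .
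\]
The second term of $\vec d_t$ is a corrector of the kind used in stochastic approximation \cite{BMP90}. Here it cancels the doses exactly, so that rounding causes no bias. Put
\begin{gather*}
\vec\nu_t=(\mat I-\mat C)(\lambda\gamma\vec\xi_t-\eta\vec\zeta_t),\qquad
\bar{\vec w}_t=\lambda^{-1}(\mat I-\mat C)(\vec s_t-\eta\vec v_t),\\
\vec m_t=\vec e_t\odot\vec\nu_t+\vec g_t\odot\vec\xi_t\odot(\bar{\vec w}_t-\gamma\mat C\vec\xi_t).
\end{gather*}

\begin{lemma}[Error of $\hat{\vec\delta}$]\label{lem:error}
We have $\E[\vec m_t\mid\F_t]=\vec0$ and
\begin{equation}\label{eq:step}
\vec d_{t+1}=\vec d_t-\kappa\gamma\vec g_t-\kappa\vec m_t .
\end{equation}
Consequently, $\hat{\vec\delta}-\vec\delta=-\vec d_N-\kappa\sum_{t<N}\vec m_t$.
\end{lemma}
\begin{proof}
Since $(\mat I-\mat C)\mat B=\mat D$, the update of the state can be written in two ways:
\[
\lambda\vec w_{t+1}=\vec w_t-\eta\,\vec\delta\odot\vec q_t+\vec\nu_t,\qquad
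\vec w_{t+1}=\gamma\vec\xi_t+(\bar{\vec w}_t-\gamma\mat C\vec\xi_t).
\]
Multiply the first entrywise by $\vec e_t$ and the second by $\vec g_t\odot\vec\xi_t$, and add:
\[
\vec e_{t+1}\odot\vec w_{t+1}=\vec e_t\odot\vec w_t-\eta\,\vec\delta\odot\vec e_t\odot\vec q_t+\gamma\vec g_t+\vec m_t .
\]
In $\vec d_{t+1}-\vec d_t$, the term with $\vec q_t$ cancels against the update of the gain. This proves \eqref{eq:step}, and summing from $\vec d_0=\vec\delta$ gives the last claim.

The vector $\vec\nu_t$ is centered and independent of $\F_t$. The $i$th entry of $\bar{\vec w}_t-\gamma\mat C\vec\xi_t$ does not involve $\xi_{t,i}$, because $C_{ii}=0$. Hence $\vec m_t$ is conditionally centered.
\end{proof}

By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:bounds}
\norm{\vec w_t}\le2,\qquad\norm{\vec\nu_t}\le1,\qquad\norm{\bar{\vec w}_t}\le3,\qquad\norm{\bar{\vec w}_t-\gamma\mat C\vec\xi_t}\le3 .
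\end{equation}

\subsection*{Precision}
\begin{lemma}\label{lem:decay}
For every unit $i$, $\;\E[d_{t,i}^2+e_{t,i}^2+g_{t,i}^2]\le K\exp(-\kappa\gamma t/2)$.
\end{lemma}
\begin{proof}
We drop the indices $t,i$ and mark the next step by a plus. From $g=(d+\kappa ew)/\delta$ and \eqref{eq:bounds},
\[
g^2\le\frac{2d^2+8\kappa^2e^2}{\delta_0^2},\qquad
dg\ge\frac{d^2}2-\frac{2\kappa^2e^2}{\delta_0^2},\qquad
m^2\le2e^2+18g^2 .
\]
Let $K_1=200/\delta_0^2$. Equation \eqref{eq:step} and the update of the trace give
\begin{align*}
\E[d_+^2\mid\F_t]&\le d^2-2\kappa\gamma\,dg+\kappa^2(19g^2+2e^2)\le(1-\kappa\gamma)d^2+K_1\kappa^2(d^2+e^2),\\
\E[e_+^2\mid\F_t]&=\lambda^2e^2+g^2\le\lambda^2e^2+K_1(d^2+\kappa^2e^2).
\end{align*}
For $\Psi=d^2+\kappa^{3/2}e^2$ it follows that
\[
\E[\Psi_+\mid\F_t]\le(1-\kappa\gamma+2K_1\kappa^{3/2})\,d^2+(\lambda^2+2K_1\kappa^{1/2})\,\kappa^{3/2}e^2 .
\]
As $2K_1\kappa^{1/2}=\gamma(1-\lambda)/2$, both brackets are at most $1-\kappa\gamma/2$. Finally, $\Psi\le1$ at time $0$, and $d^2+e^2+g^2\le K\Psi$.
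\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Dropping the index $t$,
\[
\langle\vec x,\vec m\rangle=\sum_ix_ie_i\nu_i+\sum_ix_ig_i\bar w_i\xi_i-\gamma\sum_{i\ne j}x_ig_iC_{ij}\xi_i\xi_j .
\]
We bound the second moment of each sum.

For $i\ne j$, the update of the trace gives $\E[e_{t+1,i}e_{t+1,j}]=\lambda^2\E[e_{t,i}e_{t,j}]$, so these moments are all zero. As $\vec\nu$ is independent of $\vec e$, the first sum has second moment at most $\sum_ix_i^2\E e_i^2$. This is why we need no bound on column sums or on correlations in the noise.

The vector $\vec\xi$ is independent of $(\vec g,\bar{\vec w})$. So the second sum has second moment at most $9\sum_ix_i^2\E g_i^2$, and the third at most $2\gamma^2\sum_{i,j}x_i^2C_{ij}^2\E g_i^2\le\sum_ix_i^2\E g_i^2$.

Martingale increments are orthogonal, so Lemma~\ref{lem:decay} yields
\[
\E\Bigl\langle\vec x,\sum_{t<N}\vec m_t\Bigr\rangle^2\le K\norm{\vec x}_2^2\sum_{t\ge0}\exp(-\kappa\gamma t/2)\le K\norm{\vec x}_2^2 .
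\]
The same lemma and Minkowski's inequality give $(\E\langle\vec x,\vec d_N\rangle^2)^{1/2}\le K\exp(-\kappa\gamma N/4)\norm{\vec x}_1$. Now \eqref{eq:main} follows from Lemma~\ref{lem:error}. For the risk of $\taufb$, take $\vec x=\frac2n\vec1$.
\end{proof}

\section{Noisy Outcomes and Unknown Signs}
\begin{theorem}\label{thm:noise}
Let $n\ge2$ and let the outcomes have noise of known level $\sigma\ge0$. Weaken the condition on the effects in Assumption~\ref{ass} to $\delta_0\le|\delta_i|\le1$. There is a procedure with at most $K(1+\sigma^2\log n)\log n$ rounds whose root mean squared error is at most $Kn^{-1/2}$ on every such instance.
\end{theorem}
\begin{proof}
We first learn the signs. From $\mat G=\mat I+\mat C\mat G$, every off-diagonal entry of column $i$ of $\mat G$ is at most $\rho$ times the largest entry of that column in absolute value. So the largest entry is $G_{ii}$, and $|G_{ii}-1|\le\rho|G_{ii}|$. This gives $G_{ii}\ge1/2$.

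Run a uniform assignment $\vec z$ and then $-\vec z$. Half the difference of the two observations of unit $i$, multiplied by $z_i$, has mean $G_{ii}\delta_i$ and is subgaussian with parameter $K(1+\sigma)$. Thus $K(1+\sigma^2)\log n$ independent repetitions find all signs with probability at least $1-1/n$. Swapping the two treatment labels of the units with negative sign restores Assumption~\ref{ass}.

Now run the feedback design with $N=\lceil K\log n\rceil$ and $R=R_0+\lceil\sigma^2\gamma^{-2}\log(2n^2N)\rceil$. Return $\langle\vec x,\hat{\vec\delta}\rangle$ clipped to $[-2,2]$, where $\vec x$ is $2/n$ times the vector of signs.

The noise $\vec\zeta_t$ of a probe is an average of differences of i.i.d.\ vectors. It is therefore symmetric, and for $\sigma>0$,
\[
\Prob(\norm{\vec\zeta_t}>\gamma)\le2n\exp(-R\gamma^2/\sigma^2)\le1/(nN).
\]
Replace $\vec\zeta_t$ by $\vec0$ on this event. The modified noise satisfies \eqref{eq:pert}, so the modified run has error $Kn^{-1/2}$ by \eqref{eq:main}. The signs are correct and the two runs agree with probability at least $1-2/n$. The remaining event adds at most $32/n$ to the mean squared error.
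\end{proof}

\chapter{How Many Rounds Are Necessary?}\label{ch:lower}

\section{Preliminaries}
All instances in this chapter have $\vec\mu=\vec0$. We specify them through their response matrices. Put $\theta=\rho/5$.

\begin{lemma}\label{lem:param}
If $\norm{\mat W}\le1$, then $\mat B=\frac34(\mat I+\theta\mat W)$ is the response matrix of an admissible instance. If moreover $\mat W\ge0$ and $\mat W^2\le2\mat W$ entrywise, then its network is non-negative.
\end{lemma}
\begin{proof}
The matrix $\mat H=(\mat I+\theta\mat W)^{-1}$ satisfies $\norm{\mat H-\mat I}\le\theta/(1-\theta)\le\rho/4$. Set $\delta_i=3/(4H_{ii})\in[\frac35,1]$ and $\mat C=\mat I-\mat D\mat B^{-1}$. Then $C_{ii}=0$, and $C_{ij}=-H_{ij}/H_{ii}$ for $j\neq i$, so $\norm{\mat C}\le\rho/3$. For the second claim, note that $\mat I-\mat H=\sum_{j\ge0}\theta^{2j+1}\mat W^{2j}(\mat W-\theta\mat W^2)$ is entrywise non-negative.
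\end{proof}

Each lower bound exhibits two distributions on instances that have different effects but similar transcripts of observations. When bounding the total variation distance between transcripts, we may fix the procedure's randomness and treat it as deterministic.

\section{Adaptive Designs}
\begin{theorem}\label{thm:lower}
There is a constant $K$ such that, for all $k\ge1$ and $n\ge e^{Kk}$, every $k$-round procedure has risk at least $e^{-Kk}$, even with exact outcomes. Here the risk is over all admissible instances, whose weights may have both signs.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this settles the order of the number of rounds.

\begin{corollary}
Under Assumption~\ref{ass}, with exact outcomes and $Kn^{-1/2}\le\epsilon\le c$, the least number of rounds that allows risk at most $\epsilon$ is $\Theta(\log(1/\epsilon))$.
\end{corollary}

We hide the echo in cycles that are too long to be traversed in $k$ rounds. This resembles pointer chasing \cite{NW93} and locality in distributed computing \cite{Lin92}. The difficulty is that the experimenter sees all $n$ outcomes in every round and may single out individual units.

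\subsection*{Planted rings}
Form layers $V_1,\dots,V_L$ of $w=\lfloor n/L\rfloor$ units each, with indices modulo $L$. We take $\mat B=\frac34(\mat I-\theta\mat W)$, so that a round reveals exactly the \emph{responses} $\mat W\vec z$. Leftover units have zero rows in $\mat W$. The row of a unit in $V_l$ has a single non-zero entry $\pm1$, in a column of $V_{l+1}$. We say that the unit \emph{points} to this column. There are $2w$ possible rows.

A \emph{ring} consists of one unit from each layer, each pointing to the next. Its sign is the product of its $L$ entries. The distribution $\Pi_\pm$ plants $J\le w/2$ disjoint rings uniformly at random, with entries uniform subject to every ring having sign $\pm1$. All other rows in the layers are independent and uniform.

\begin{lemma}\label{lem:test}
If $J\ge40$ and the transcripts of a procedure under $\Pi_+$ and $\Pi_-$ have total variation distance at most $\frac12$, then its risk is at least $JL\theta^L/(4n)$.
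\end{lemma}
\begin{proof}
By \eqref{eq:delta}, a unit on a cycle of length $\ell$ and sign $\chi$ has $\delta_i=\frac34(1-\chi\theta^\ell)$. Every other unit has $\delta_i=\frac34$.

A given unit lies on an unplanted cycle of a given length with probability at most $1/w$, and all lengths are multiples of $L$. So the sum of $\theta^\ell$ over the units on unplanted cycles has mean at most $2L\theta^L$. It is at most $20L\theta^L$ with probability at least $0.9$. In that case $\tau$ is at distance at least $\frac34JL\theta^L/n$ from $\frac32$, below it under $\Pi_+$ and above it under $\Pi_-$.

Under one of the two distributions, $\hat\tau$ fails to lie on the correct side of $\frac32$ with probability at least $\frac14$. The claim follows from $\frac34\sqrt{0.15}>\frac14$.
\end{proof}

We pass from $\Pi_+$ to $\Pi_-$ by changing the sign of one ring at a time. Condition on the other $J-1$ rings, and call the remaining $u=w-J+1\ge w/2$ units of each layer \emph{free}. Under $P_0$, all free rows are independent and uniform. Under $P_\pm$, one more ring of sign $\pm1$ is planted among the free units.

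\begin{lemma}\label{lem:ring}
Let $L=2k$. For every $k$-round procedure, the transcripts under $P_+$ and $P_-$ have total variation distance at most $180(Lk)^316^k/w$.
\end{lemma}

The order $1/w$ is essential: it lets us plant a number of rings proportional to $w$.

\begin{proof}
We write the likelihood ratio as an average over an imaginary ring that imitates the procedure. The first-order terms of this average do not depend on the sign.

\emph{Step 1: counting histories.} We work under $P_0$, and $\F_t$ now denotes the transcript of the first $t$ rounds. A unit's \emph{history} $(\alpha,\beta)\in\{\pm1\}^t\times\{\pm1\}^t$ lists its treatments and its responses. A function with time index $t$ is always evaluated on the first $t$ entries. For layer $l$, define:
\begin{itemize}
\item $N_{l,t}(\alpha,\beta)$, the number of free units with this history;
\item $p_{l,t}(\beta)$, the fraction of the $2w$ possible rows that answer $\vec z^1,\dots,\vec z^t$ with $\beta$;
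\item $\phi_{l,t}(\alpha,\beta)$, the fraction of the units counted by $N_{l,t-1}(\alpha,\beta)$ that receive treatment $\alpha_t$ in round $t$, or $\frac12$ if there are none.
\end{itemize}
Both $p_{l,t}$ and $\phi_{l,t}$ are determined by $\F_{t-1}$, and $\phi_{l,t}$ does not depend on $\beta_t$.

Given $\F_{t-1}$, the free rows are independent, and each is uniform among the rows consistent with its responses. Hence $N_{l,t}(\alpha,\beta)$ is conditionally binomial with mean
\[
\bar N_{l,t}=N_{l,t-1}\,\phi_{l,t}\,p_{l,t}/p_{l,t-1},
\]
read as $0$ if $p_{l,t-1}=0$. Different layers are conditionally independent. Let $r_{l,t}=N_{l,t}/\bar N_{l,t}$, with $r_{l,t}=1$ if $\bar N_{l,t}=0$. Put $\Phi_{l,t}=\prod_{s\le t}\phi_{l,s}$ and $R_{l,t}=\prod_{s\le t}r_{l,s}$. By induction on $t$,
\begin{equation}\label{eq:count}
N_{l,t}=u\,p_{l,t}\Phi_{l,t}R_{l,t},\qquad\bar N_{l,t}=u\,p_{l,t}\Phi_{l,t}R_{l,t-1}.
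\end{equation}

\emph{Step 2: the ghost ring.} Independently of the instance, draw signs $\chi_1,\dots,\chi_L$ uniformly subject to having product $\pm1$. Add one \emph{ghost} per layer, with history $(\alpha^l,\beta^l)$. In round $t$, ghost $l$ uses a private coin to draw $\alpha^l_t$ according to $\phi_{l,t}$, given its own history. It then receives the response $\beta^l_t=\chi_l\alpha^{l+1}_t$. The ghosts do not affect the trial. We write $\E_\pm$ for the expectation over $P_0$ and the ghosts. From now on, $r_{l,t}$ and $R_{l,t}$ without arguments are evaluated at the history of ghost $l$.

Summing over the position of the planted ring, the likelihood ratio of the transcript under $P_\pm$ against $P_0$ is
\[
Z_\pm=\E_\chi\sum_{\alpha^1,\dots,\alpha^L}\ \prod_l\frac{N_{l,k}(\alpha^l,\chi_l\alpha^{l+1})}{u\,p_{l,k}(\chi_l\alpha^{l+1})},
\]
where the sum is over the tuples for which all counts are positive. By \eqref{eq:count}, each product equals $\prod_l\Phi_{l,k}R_{l,k}$.

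For all other tuples, $\prod_l\Phi_{l,k}R_{l,k}$ is zero. Indeed, consider the first round $t$ in which some count $N_{l,t}$ vanishes. If no $\phi_{l',t}$ is zero, then some unit of $V_{l+1}$ has the treatments $\alpha^{l+1}$ up to round $t$. So $p_{l,t}>0$ and $\bar N_{l,t}>0$, which gives $r_{l,t}=0$.

Since $\prod_l\Phi_{l,k}$ is the probability of the ghosts' treatments, we obtain
\[
Z_\pm=\E_\pm\bigl[M^{[L]}_k\mid\F_k\bigr],\qquad\text{where } M^A_t:=\prod_{l\in A}R_{l,t}\quad\text{for }A\subseteq[L].
\]

Given the transcript, induction on $t$ shows the following \emph{locality} property. The first $t$ responses of ghost $l$ depend only on $\chi_l,\dots,\chi_{l+t-1}$ and on the coins of ghosts $l+1,\dots,l+t$.

Let $A_1=\{1,\dots,k\}$ and $A_2=\{k+1,\dots,2k\}$. By locality, the histories in either half involve at most $L-1$ of the signs. These are independent and uniform, whatever the product is. So $\E_\pm[M^{A_j}_k\mid\F_k]$ does not depend on the sign of the ring. With
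\[
X=(M_k^{A_1}-1)(M_k^{A_2}-1),
\]
we get $Z_+-Z_-=\E_+[X\mid\F_k]-\E_-[X\mid\F_k]$. The total variation distance is therefore at most $\max_\pm\E_\pm|X|$. Fix one sign and omit it from the notation.

\emph{Step 3: ghosts seldom have rare histories.} Let $H_{l,t}$ be the event that $R_{l+j,t-j}\ge\frac12$ for all $1\le j\le t$. Let $\Prob_*$ be the probability over the ghosts for a fixed transcript. We claim that for $0\le t\le k$,
\begin{equation}\label{eq:dom}
\Prob_*(\beta^l_{\le t}=\beta,\ H_{l,t})\le4^t\,p_{l,t}(\beta).
\end{equation}
This is trivial for $t=0$. For $t\geq1$, we have $H_{l,t}=H_{l+1,t-1}\cap\{R_{l+1,t-1}\ge\frac12\}$. By locality, the coins of ghost $l+1$ are independent of its responses and of $H_{l+1,t-1}$ jointly. The induction hypothesis and \eqref{eq:count} give
\[
\Prob_*(\alpha^{l+1}_{\le t}=\alpha,\ H_{l,t})
\le\sum_{\tilde\beta\in\{\pm1\}^{t-1}}\Phi_{l+1,t}(\alpha,\tilde\beta)\cdot2R_{l+1,t-1}(\alpha,\tilde\beta)\cdot4^{t-1}p_{l+1,t-1}(\tilde\beta)
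=2\cdot4^{t-1}\frac{f(\alpha)}u,
\]
where $f(\alpha)$ counts the free units of $V_{l+1}$ with treatments $\alpha$. The sign $\chi_l$ is uniform and independent of this event. Since $f(\beta)+f(-\beta)\le2w\,p_{l,t}(\beta)$ and $w\le2u$, claim \eqref{eq:dom} follows.

\emph{Step 4: stopping.} Enlarge every $\F_t$ by all signs and coins of the ghosts, and call the result $\mathcal G_t$. The ghosts' histories up to round $t$ are determined by $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$, the variables $r_{1,t},\dots,r_{L,t}$ are therefore independent with mean one. The variance of $r_{l,t}$ is at most $1/\bar N_{l,t}$, and it is zero if $\bar N_{l,t}=0$. In particular, every $M^A_t$ is a non-negative martingale.

Let $h=1/(Lk)$, and let $T$ be the first round in which $|r_{l,t}-1|>h$ for some $l$. On $\{T\ge t\}$, every product of distinct factors $r_{l,s}$ with $s<t$ is at most $3$, and $R_{l,s}\ge\frac12$ for $s<t$. By \eqref{eq:dom}, locality and \eqref{eq:count},
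\[
\Prob_*\bigl(\text{ghost $l$ has history }(\alpha,\beta),\ T\ge t\bigr)\le\Phi_{l,t}\cdot2R_{l,t-1}\cdot4^tp_{l,t}=2\cdot4^t\,\bar N_{l,t}(\alpha,\beta)/u .
\]
Multiply by the variance bound and sum over the $4^t$ histories. This gives
\[
S:=\sum_{l\in[L],\,t\in[k]}\E\bigl[(r_{l,t}-1)^2;\,T\ge t\bigr]\le4Lk\,16^k/w .
\]

On $\{T>k\}$, telescoping gives $|M^A_k-1|\le3\sum_{l,t}|r_{l,t}-1|$. By Cauchy--Schwarz, $\E[|X|;\,T>k]\le9LkS$.

On $\{T\le k\}$, we bound $|X|$ by the sum of $M^A_k$ over $A=\varnothing,A_1,A_2,[L]$. For each such $A$, the martingale property and the independence of the layers give
\begin{align*}
\E[M_k^A;\,T=t]=\E[M_t^A;\,T=t]
&\le3\sum_l\E\bigl[1+r_{l,t};\ |r_{l,t}-1|>h,\ T\ge t\bigr]\\
&\le\frac9{h^2}\sum_l\E\bigl[(r_{l,t}-1)^2;\,T\ge t\bigr].
\end{align*}
Altogether, $\E|X|\le9LkS+36(Lk)^2S\le180(Lk)^316^k/w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
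Take $L=2k$ and $J=\lfloor w/(360(Lk)^316^k)\rfloor$. If $n\ge e^{Kk}$ with $K$ large, then $J\ge40$. Applying Lemma~\ref{lem:ring} to each ring in turn shows that the transcripts under $\Pi_\pm$ have distance at most $\frac12$. By Lemma~\ref{lem:test}, the risk is at least $c\,\theta^{2k}k^{-6}16^{-k}\ge e^{-Kk}$.
\end{proof}

\section{Disconnected Graphs with Non-negative Weights}
The networks in \cite{Sch21} are non-negative, and that work also considers graphs with many components. Neither property saves more than a $\log\log$ factor, even if the components are known.

\begin{theorem}\label{thm:blocks}
Let $k\geq1$ and $n\ge m:=k+1$. Every $k$-round procedure has risk at least $(c/m)^m$. This holds with exact outcomes, and already for non-negative networks whose components are known and have at most $m$ units.
\end{theorem}

Thus no fixed number of rounds gives a uniformly consistent estimator. For small $\epsilon\ge n^{-1/2}$, risk $\epsilon$ requires $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds. The proof uses the differential operator $\Omega_m=\det(\partial/\partial B_{ij})_{i,j\in[m]}$ and the following identity, which we prove in Appendix~\ref{app:cayley}.

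\begin{lemma}\label{lem:cayley}
Let $m\ge2$, and let $\mat B_{-i}$ be the $m\times m$ matrix $\mat B$ without row and column $i$. Where $\det\mat B_{-i}>0$, the function $\delta_i(\mat B)=\det\mat B/\det\mat B_{-i}$ satisfies $\Omega_m\delta_i=(m-1)!/\det\mat B_{-i}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Consider one component. Let $\mat B=\frac34(\mat I+\theta\mat W)$ range over the box given by $W_{ij}\in[\frac1{2m},\frac1m]$. By Lemma~\ref{lem:param}, these instances are admissible and non-negative. All eigenvalues of $\mat B_{-i}$ are within $\frac3{20}$ of $\frac34$, so $0<\det\mat B_{-i}\le1$.

Let $\psi$ be a product of $m^2$ smooth probability densities, supported inside the box, whose derivatives have $L^1$ norm at most $Km$. Put $h=\Omega_m\psi$. Then $\int h=0$ and $\int|h|\le m!\,(Km)^m$. Integration by parts and Lemma~\ref{lem:cayley} give $(-1)^m\int h\,\delta_i\ge(m-1)!$ for every $i$. Let $\pi_\pm$ be the normalized positive and negative parts of $h$. The means of $\delta_i$ under $\pi_+$ and $\pi_-$ differ by at least $(c/m)^m$, in the same direction for all $i$.

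We claim that the two transcripts have the same law. A bounded function of the transcript has the form $\sum_{\mat Z}f_{\mat Z}(\mat B\mat Z)$, summed over $\mat Z\in\{\pm1\}^{m\times k}$. Here $f_{\mat Z}$ includes the indicator that the procedure, when shown the columns of $\mat B\mat Z$, chooses those of $\mat Z$.

As $k<m$, there is a unit vector $\vec v$ with $\vec v^\top\mat Z=\vec0$. Multiplying the matrix of partial derivatives from the right by a rotation with first column $\vec v$ leaves $\Omega_m$ unchanged. Expanding along the first column then writes $h$ as a sum of derivatives of compactly supported functions. Each derivative is in a direction that adds $\vec v^\top$ to one row of $\mat B$. The product $\mat B\mat Z$ is constant in these directions, so $\int h\,f_{\mat Z}(\mat B\mat Z)=0$. This proves the claim.

Now draw $\lfloor n/m\rfloor$ components independently, all from $\pi_+$ or all from $\pi_-$. Leave the other units isolated, with a fixed effect. Exchanging one component at a time shows that $\hat\tau$ has the same law in both cases. The components cover at least half of the units, so the means of $\tau$ differ by at least $(c/m)^m$. Some instance therefore has a bias of at least half this amount.
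\end{proof}

\section{Designs Fixed in Advance}
\begin{theorem}\label{thm:fixed}
Consider a procedure with $k\geq1$ rounds whose design is fixed in advance.
\begin{enumerate}
\item[(a)] If $n\ge320$ and $k\le\frac12\log_2n-3$, then its risk over all admissible instances is at least $c$, even with exact outcomes.
\item[(b)] Fix $\omega\in(0,\frac12)$ and $\sigma>0$, and let the noise be $\mathcal N(\vec0,\sigma^2\mat I)$. If $n$ is large and $k\le n^{1/2-\omega}$, then its risk is at least $c_\omega n^{-\omega}/k$, already for non-negative networks. The constant $c_\omega>0$ depends only on $\omega$ and $\rho$. The threshold for $n$ also depends on $\sigma$.
\end{enumerate}
\end{theorem}

By (b), risk $O(n^{-1/2})$ requires $n^{1/2-o(1)}$ rounds, against $O(\log^2n)$ in Theorem~\ref{thm:noise}.

\begin{proof}[Proof of (a)]
Plant $J=\lfloor w/2\rfloor\ge40$ rings of length $L=4$, and fix the assignments. As distributions of $\mat W$, the densities of $P_+$ and $P_-$ against $P_0$ differ by $2(w/u)^4\sum\prod_lW_{i_l,i_{l+1}}$, where the sum is over free units $i_l\in V_l$. Let $\hat{\mat W}$ be the conditional mean of $\mat W$ given the transcript, under $P_0$. The rows are conditionally independent, so
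\[
Z_+-Z_-=2(w/u)^4\sum_{i_1,\dots,i_4}\prod_l\hat W_{i_l,i_{l+1}} .
\]
Because the assignments are fixed, the free rows of $\hat{\mat W}$ are independent and centered, and identically distributed within a layer. The summands are thus orthogonal. The second moment of the sum is at most the product, over the four layers, of the expected squared Euclidean length of a row.

A row with responses $\beta$ has squared length $1/(2w\,p_{l,k}(\beta))$, whose mean is at most $2^k/(2w)$. One ring therefore contributes total variation at most $16(2^k/(2w))^2$. All $J$ rings contribute at most $2\cdot4^k/w\le\frac12$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of (b)]
We use moment matching, as in \cite{LNS99}. Let $m=\lceil kn^\omega\rceil\le2\sqrt n$ and $J=\lfloor n/(2m)\rfloor$. Choose disjoint groups $S_1,\dots,S_J$ of size $m$ uniformly at random. For amplitudes $t_j\in[0,1]$, put
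\[
\mat W=\frac1n\vec1\vec1^\top+\sum_j\frac{t_j}2\,\vec1_{S_j}\Bigl(\frac{\vec1_{S_j}}m-\frac{\vec1}n\Bigr)^{\!\top},\qquad\mat B=\tfrac34(\mat I+\theta\mat W).
\]
Write $\mat W=\mat Q+\mat U$ with $\mat Q=\sum_j\frac{t_j}{2m}\vec1_{S_j}\vec1_{S_j}^\top$. Each row of $\mat U$ is constant, with value in $[\frac1{2n},\frac1n]$. The rows of $\mat W$ sum to one and coincide within a group, and its columns sum to at most $\frac32$. Hence $\mat Q\mat W\le\frac12\mat W$ and $\mat U\mat W\le\frac32\mat U$. By Lemma~\ref{lem:param}, the instance is admissible and non-negative.

\emph{The effects.} Let $F(t)=\theta t/(2+\theta t)$. The diagonal of $(\mat I+\theta\mat Q)^{-1}$ equals $1-F(t_j)/m$ on $S_j$ and $1$ elsewhere. By the resolvent identity, adding $\theta\mat U$ changes each entry of the inverse by $O(1/n)$. So
\[
\sum_i\delta_i=\frac34\Bigl(n+\sum_jF(t_j)\Bigr)+O(1+J/m).
\]
Let $\ell=\lceil5/\omega\rceil$. Let $\pi_+$ and $\pi_-$ put mass $2^{1-\ell}\binom\ell i$ on the point $i/\ell$, for even and for odd $i$ respectively. Their moments of order below $\ell$ agree. Their means of $F$ differ, since the $\ell$th derivative of $F$ has no zero. Draw the $t_j$ independently, all from $\pi_+$ or all from $\pi_-$. As $J$ and $m$ tend to infinity, $\tau$ concentrates within $o(1/m)$ of two values that are at least $c_\omega/m$ apart.

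\emph{The transcripts.} It remains to show that the transcripts have distance $o(1)$. Fix the $n\times k$ assignment matrix $\mat Z$. Exchange the law of one amplitude, conditionally on all other groups and amplitudes. After known terms are subtracted, the data are noise plus
\[
t\,\vec1_S\vec h_S^\top,\qquad\vec h_S=\tfrac{3\theta}8\,\mat Z^\top(\vec1_S/m-\vec1/n).
\]
Call $S$ \emph{good} if $\norm{\vec h_S}_2^2\le8k\log n/m$. Unconditionally, $S$ is a uniform $m$-subset. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, it is good with probability at least $1-2kn^{-4}$.

Let $Z_\pm$ be the densities, against pure noise, of the parts of the two mixtures in which $S$ is good. Let $\tilde S$ be a conditionally independent copy of $S$, and let $\Delta_j\in[-1,1]$ be the difference of the $j$th moments of $\pi_\pm$. For large $n$, we have $b:=8\sigma^{-2}n^{-\omega}\log n\le1$. A Gaussian integral gives, under pure noise,
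\[
\E(Z_+-Z_-)^2=\E\biggl[\sum_{j\ge\ell}\frac{\Delta_j^2}{j!}\Bigl(\frac{|S\cap\tilde S|\,\langle\vec h_S,\vec h_{\tilde S}\rangle}{\sigma^2}\Bigr)^{j};\ S,\tilde S\text{ good}\biggr]\le b^\ell\,\E\exp|S\cap\tilde S| .
\]
The overlap is hypergeometric with mean at most $2m^2/n\le8$. Its exponential moment is at most that of the corresponding binomial \cite{Hoe63}, hence bounded. As $b^{\ell}=O(n^{-4})$, one exchange costs total variation $O(n^{-2})$ on average. All $J$ exchanges together cost $o(1)$.
\end{proof}

\section{Outlook}
\paragraph{Two remaining gaps.} For non-negative networks, our bounds on the number of rounds differ by a factor $\log\log(1/\epsilon)$. With noise, the number of adaptive rounds needed for error $O(n^{-1/2})$ lies between the orders $\log n$ and $\log^2n$.

\paragraph{Constants and changing networks.} The parameters of Definition~\ref{def:alg} were chosen to keep the proof short, and they are far too conservative for a real trial. The best constants are open. Our analysis also needs the same network in every round, because the cancellation in Lemma~\ref{lem:error} uses a single matrix $\mat I-\mat C$ throughout.

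\chapter{Conclusion}
We studied the effect of a treatment on base outcomes when observed outcomes feed back linearly through an unknown network. We assumed a fixed network with absolute row sums bounded below one, no carryover, and unit effects in a known positive interval. With exact outcomes, the optimal number of rounds for error $\epsilon$ is of order $\log(1/\epsilon)$, down to $\epsilon$ of order $n^{-1/2}$. It does not otherwise depend on the number of participants or on their degrees.

The design that achieves this randomizes outcomes indirectly and never learns who influences whom. Its ability to react to earlier rounds matters: under Gaussian noise, designs fixed in advance need polynomially many rounds for error $O(n^{-1/2})$, where polylogarithmically many adaptive rounds suffice.

\begin{thebibliography}{CDLLN23}
\bibitem[BCZ06]{BCZ06} C.~Ballester, A.~Calv\'o-Armengol, Y.~Zenou. Who's who in networks. Wanted: the key player. \emph{Econometrica}, 2006.
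\bibitem[BDF09]{BDF09} Y.~Bramoull\'e, H.~Djebbari, B.~Fortin. Identification of peer effects through social networks. \emph{J. Econometrics}, 2009.
\bibitem[BKS07]{BKS07} C.~Bekas, E.~Kokiopoulou, Y.~Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 2007.
\bibitem[BL00]{BL00} R.~Brockett, D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control}, 2000.
\bibitem[BMP90]{BMP90} A.~Benveniste, M.~M\'etivier, P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[CDLLN23]{CDLLN23} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem[CEY22]{CEY22} M.~Cortez, M.~Eichhorn, C.~L.~Yu. Staggered rollout designs enable causal inference under interference without network knowledge. \emph{NeurIPS}, 2022.
\bibitem[CSS13]{CSS13} S.~Caracciolo, A.~Sokal, A.~Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Adv. Appl. Math.}, 2013.
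\bibitem[GLV26]{GLV26} A.~Gleich, E.~Laber, A.~Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
\bibitem[HEH13]{HEH13} A.~Hyttinen, F.~Eberhardt, P.~Hoyer. Experiment selection for causal discovery. \emph{J. Mach. Learn. Res.}, 2013.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem[Hut89]{Hut89} M.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 1989.
\bibitem[KA26]{KA26} V.~Karwa, E.~Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem[KHS26]{KHS26} V.~Kandiros, C.~Harshaw, F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Lin92]{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 1992.
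\bibitem[LNS99]{LNS99} O.~Lepski, A.~Nemirovski, V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem[LQT23]{LQT23} A.~Lewbel, X.~Qu, X.~Tang. Social networks with unobserved links. \emph{J. Polit. Econ.}, 2023.
\bibitem[Man93]{Man93} C.~Manski. Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.}, 1993.
\bibitem[Mas18]{Mas18} M.~Masten. Random coefficients on endogenous variables in simultaneous equations models. \emph{Rev. Econ. Stud.}, 2018.
\bibitem[NW93]{NW93} N.~Nisan, A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem[PRS25]{PRS25} \'A.~de Paula, I.~Rasul, P.~Souza. Identifying network ties from panel data: theory and an application to tax competition. \emph{Rev. Econ. Stud.}, 2025.
\bibitem[SAH21]{SAH21} F.~S\"avje, P.~Aronow, M.~Hudgens. Average treatment effects in the presence of unknown interference. \emph{Ann. Statist.}, 2021.
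\bibitem[Sch21]{Sch21} T.~Schwarz. Randomized controlled trials under influence: covariate factors and graph-based network interference. arXiv:2111.14263, 2021.
\bibitem[Sut88]{Sut88} R.~Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 1988.
\bibitem[WBBR26]{WBBR26} X.~Wang, H.~Bastani, O.~Bastani, Z.~Ren. Learning to target with network interference. arXiv:2605.27794, 2026.
\bibitem[YABC22]{YABC22} C.~L.~Yu, E.~Airoldi, C.~Borgs, J.~Chayes. Estimating total treatment effect in randomized experiments with unknown network structure. arXiv:2205.12803, 2022.
\end{thebibliography}

\appendix
\chapter{Appendix for the Feedback Design}
\section{Powers of the Iteration Matrix}\label{app:power}
\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\zeta\in\mathbb C$ with $|\zeta|\ge r$, and put $u=1-\zeta$. Then
\[
\zeta\mat I-\mat T=\mat G\mat M,\qquad\mat M=\eta\mat D-u\mat I+u\mat C .
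\]
Row $i$ of $\mat M$ has diagonal entry $x-u$ with $x=\eta\delta_i$. Its other entries have absolute sum at most $\rho|u|$. From $|1-u|\ge r$ we get $2\operatorname{Re}u\le\eta\delta_0/2+|u|^2$. Since $\eta\delta_0\le x\le1-\rho^2$,
\[
|x-u|^2\ge x^2-x\eta\delta_0/2+(1-x)|u|^2\ge(\eta\delta_0)^2/2+\rho^2|u|^2 .
\]
So $\mat M$ is strictly diagonally dominant, and all eigenvalues of $\mat T$ have modulus below $r$.

On the circle $|\zeta|=r$, we have $|x-u|+\rho|u|\le5$. Hence $|x-u|-\rho|u|\ge(\eta\delta_0)^2/10$. Looking at a largest coordinate of any vector $\vec v$ shows that $\norm{\mat M\vec v}\ge(\eta\delta_0)^2\norm{\vec v}/10$. Therefore
\[
\norm{(\zeta\mat I-\mat T)^{-1}}=\norm{\mat M^{-1}(\mat I-\mat C)}\le K_0 .
\]
The claim follows from Cauchy's formula $\mat T^t=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\zeta^t(\zeta\mat I-\mat T)^{-1}\,d\zeta$.
\end{proof}

\chapter{Appendix for the Lower Bounds}
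\section{The Determinantal Derivative of the Base Effect}\label{app:cayley}
\begin{proof}[Proof of Lemma~\ref{lem:cayley}]
Let $k=m-1$. Cayley's identity (see \cite{CSS13}) states that for $k\times k$ matrices with $\det\mat A>0$ and all real $s$,
\[
\Omega_k(\det\mat A)^s=s(s+1)\cdots(s+k-1)(\det\mat A)^{s-1}.
\]
Differentiating at $s=0$ gives $\Omega_k\log\det\mat A=(k-1)!/\det\mat A$.

By symmetry, we may take $i=m$. Write
\[
\mat B=\begin{pmatrix}\mat A&\vec q\\ \vec p^\top&d\end{pmatrix},\qquad\text{so that}\qquad\delta_m=d-\vec p^\top\mat A^{-1}\vec q .
\]
Let $\partial_{\mat A}$ be the matrix of partial derivatives in the entries of $\mat A$. Then
\[
\Omega_m=\partial_d\,\Omega_k-\sum_{j,l}\partial_{p_j}\operatorname{adj}(\partial_{\mat A})_{jl}\,\partial_{q_l}.
\]
The first term annihilates $\delta_m$, because $\partial_d\delta_m=1$. Using $(\mat A^{-1})_{jl}=\partial_{A_{lj}}\log\det\mat A$, we conclude that
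\[
\Omega_m\delta_m=\sum_{j,l}\operatorname{adj}(\partial_{\mat A})_{jl}\,(\mat A^{-1})_{jl}=k\,\Omega_k\log\det\mat A=\frac{k!}{\det\mat A}.\qedhere
\]
\end{proof}

\end{document}
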